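# Finding All Pairs with High Mutual Information Below the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ variables over an alphabet of size $k$, we want every pair whose empirical mutual information is at least $\tau$. Ferdosi, Gholami Davoodi and Mohimani solved this problem with exponent $2-\tau/\log k$ when the remaining pairs are independent. For small $\tau$, the best known exponent is $3/2$, even in the special case called the light bulb problem. It comes from the matrix multiplication bound $\omega\le 9/4$. We prove that for every fixed $k$ and $\tau>0$ the exponent is strictly less than $3/2$. The data may be arbitrary, provided that each variable has few dependent partners. In particular, the light bulb problem with correlation $\rho$ can be solved in time $O(N^{3/2-\delta})$ with $\delta\ge 2^{-O(1/\rho^2)}$. The algorithm hashes dependent pairs into a prescribed set of entries of a matrix product, and we show that these entries can be computed polynomially faster than the $9/4$ bound. A second, elementary algorithm handles large thresholds, so that the exponent $2-\tau/\log k$ is improved for all $0<\tau<\log k$.

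## 1 Introduction

Screening a large collection of variables for dependent pairs is the first step in building gene networks and in fitting graphical models. Testing every pair takes quadratic time. Ferdosi et al. [2020, Theorem 2] showed that, under a generative model in which the other pairs are independent, the pairs with $I(X,Y)\ge\tau$ can be found with complexity $O(N^{2-\tau/\log k}\log^2N)$.

In this paper we lower the exponent to

$$\min\Big\{\frac32-\delta(k,\tau),\ \ \frac{2}{1+\tau/\log k}+\gamma\Big\},$$

where $\delta(k,\tau)>0$ and $\gamma>0$ is arbitrarily small (Theorem 3). We also replace the generative model by a deterministic condition on the data.

The first term is the main contribution. It gives a new bound for the light bulb problem at every correlation $0<\rho\le1/3$ (Theorem 2). The result is asymptotic: $\delta$ is very small, and the hidden constants rule out practical use.

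## 2 Related Work

In the light bulb problem [L. Valiant, 1988], one pair with correlation $\rho$ is hidden among $N$ random sign vectors. This is the binary, uniform, single-pair case of our problem. Dubiner [2010] solved it by hashing with exponent $2/(1+\rho)$, which is at least $3/2$ when $\rho\le1/3$. Dubiner [2010] and Gholami Davoodi et al. [2019] also designed hashes for a general joint distribution that is known in advance.

G. Valiant [2015] used fast matrix multiplication to obtain a subquadratic exponent independent of $\rho$. Karppa et al. [2018] lowered it to $2\omega/3$, and Alman [2019] gave a simpler algorithm with the same exponent. Our use of groups, product features and random signs comes from these three papers. Since OpenAI [2026] proved $\omega\le9/4$, the best light bulb exponent has been, to our knowledge, $\min\{3/2,\,2/(1+\rho)\}$.

Alman and Zhang [2023] proposed replacing matrix multiplication by another tensor and hashing the hidden pair to the outputs that this tensor computes well. We follow that strategy. Their tensors did not improve on the best known value of $2\omega/3$. Alman and Vassilevska Williams [2026] compute selected entries of a very thin matrix product faster than the whole product. We need a saving for nearly square products.

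Our algebraic argument extends the proof of $\omega\le9/4$, which analyzes polynomial multiplication with a lemma that separates tensors sharing a leg; see the expositions of Li [2026] and Amanov et al. [2026]. Pass [2026] gave a proof based on packing $c+2$ polynomial products into $c$, and proved the separation lemma by interpolation. We extend his packing to both inputs at once, and his interpolation argument to inputs that carry side information. Amanov et al. [2026] show that the ingredients of the original proof cannot give $\omega<9/4$. We do not improve $\omega$; our construction leaves some outputs uncomputed.

## 3 Definitions

We write $\log$ for the base 2 logarithm, and $\tilde O$ hides powers of $\log N$.

**Definition 1 (Empirical Mutual Information).** A data point is a string $X\in\mathcal A^S$, where $|\mathcal A|=k$. Let $\hat P_{XY}$ be the distribution of $(X_s,Y_s)$ for a uniformly random position $s$. Then $I(X,Y)$ is the mutual information of $\hat P_{XY}$, in bits.

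**Definition 2 (Tensors).** A tensor is a bilinear map over $\mathbb Q$. Its three *legs* are the two inputs and the output. The tensor $\langle r\rangle$ consists of $r$ independent scalar products, and $\langle a,b,c\rangle$ is the product of an $a\times b$ and a $b\times c$ matrix. We say that $T$ *degenerates* to $T'$, written $T\unrhd T'$, if linear maps on the three legs with coefficients in $\mathbb Q[\varepsilon,\varepsilon^{-1}]$ turn $T$ into $T'+O(\varepsilon)$. The *asymptotic rank* is $\tilde R(T)=\lim_L \operatorname{rank}(T^{\otimes L})^{1/L}$.

**Definition 3 (Masked Product).** A *mask* is a bipartite graph $G\subseteq U\times W$ with rows $U$ and columns $W$. Put $\operatorname{vol}(G)=|U||W|$, and let $T_G$ map $(x_u),(y_w)$ to $(x_uy_w)_{(u,w)\in G}$. The *masked product* $T_G\otimes\langle1,D,1\rangle$ computes the entries indexed by $G$ of a $|U|\times D$ by $D\times|W|$ product. Its *volume* is $|U||W|D$.

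We use two published results.

**Fact 1 [Strassen, 1988].** A *spectral point* is a map $\phi$ from tensors to nonnegative reals that is additive under $\oplus$, multiplicative under $\otimes$, monotone under degeneration, and satisfies $\phi(\langle 1\rangle)=1$. The spectral points form a compact set under pointwise convergence, and $\tilde R(T)=\max_\phi\phi(T)$. For each $\phi$ there are $\theta_1,\theta_2,\theta_3$ with $\phi(\langle a,b,c\rangle)=a^{\theta_1}b^{\theta_2}c^{\theta_3}$.

**Fact 2 [OpenAI, 2026; over every field, Amanov et al., 2026, Theorem 1.1].** $\tilde R(\langle a,a,a\rangle)\le a^{9/4}$ for every $a$.

## 4 Problem Statement and Model

The input is a set of $N$ data points, and the output is the set of pairs with $I(X,Y)\ge\tau$. Two lists of data points are handled by taking their union. The parameters $k$ and $\tau$ are constants. We work on a word RAM with words of $O(\log NS)$ bits that can draw uniform random integers.

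**Definition 4 (Sparse Dataset).** A dataset is *$\tau_0$-sparse* if each data point has mutual information above $\tau_0$ with at most $N^{1/4}$ others. We write $Q$ for the number of pairs with $I(X,Y)>\tau_0$.

Here $\tau_0$ will be a small positive constant.

**Remark 1.** If $X$ and $Y$ are independent and each has i.i.d. coordinates, the method of types gives $\Pr[I(X,Y)>\tau_0]\le(S+1)^{k^2}2^{-\tau_0S}$, whatever the marginals are. So data generated as in Ferdosi et al. [2020], with any prior and at most $N^{1/4}$ dependent partners per variable, are sparse with high probability once $S\ge C\log N$, where $C=C(k,\tau_0)$. Some such lower bound on $S$ is needed to improve their exponent. At $S=\log_kN$, uniformly random data have $N^{2-\tau/\log k-o(1)}$ pairs above the threshold in expectation.

**Definition 5 (Bit Sources).** A family of $M$ *bit sources* is a distribution on $\{\pm1\}^M$ with uniform marginals that can be sampled in time $O(M)$. We write $\rho_{ij}$ for the correlation of coordinates $i$ and $j$. The family is *$\rho_0$-sparse* if each $i$ has $O(M^{1/4})$ indices $j$ with $|\rho_{ij}|>\rho_0$.

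The next lemma converts mutual information into correlation. Its proof is in Appendix A.

**Lemma 1.** *After $O(NS)$ preprocessing, a dataset defines $kN$ bit sources, $k$ for each data point, with the following properties for distinct data points $X,Y$.*

1. *Every correlation between a source of $X$ and a source of $Y$ has absolute value at most $\sqrt{I(X,Y)}$.*
2. *One of these correlations is at least $I(X,Y)^2/(5k^4)$.*

## 5 Structure of the Mask

We need a mask into which correlated pairs can be hashed, and whose missing entries save work.

**Definition 6 (Hash for a Mask).** A *$\rho$-hash for $G\subseteq U\times W$ with success $p>0$* is a pair of randomized maps $u,w$ from sign strings of a fixed length to $U\cup\{\bot\}$ and $W\cup\{\bot\}$ such that:

1. On a uniform string, $u$ takes each value in $U$ with probability at most $1/|U|$, and $w$ takes each value in $W$ with probability at most $1/|W|$.
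2. If the pairs $(x_s,y_s)$ are i.i.d., with uniform marginals and correlation at least $\rho$, then $(u(x),w(y))\in G$ with probability at least $p$.

Every evaluation uses its own random coins.

A complete mask has a hash with success 1, given by uniformly random labels. A hash for $G$ gives one for its transpose. Hashes for $G$ and $G'$, applied to disjoint bits, give a hash for the product mask, whose tensor is $T_G\otimes T_{G'}$. The successes multiply.

Let $m$ be a large integer and let $n$ be a multiple of $10^4m$. Put

$$q_1=\frac{0.9148}{m},\qquad q_2=\frac{0.5458}{m},\qquad n'=\Big(\frac78-q_2\Big)n .$$

The rows of the mask $K=K_{m,n}$ are the subsets of $[n']$ of size $q_1n$. Its columns are the subsets of size $n/8$. A row and a column are adjacent when they are disjoint.

**Lemma 2.** *If $0<\rho\le1$, $m\ge2^{28/\rho^2+2}$ and $n$ is large enough, then $K$ has a $\rho$-hash with success $\exp(-n/(3\cdot10^4m))$.*

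The next lemma is the core of the paper. It says that a cost function that agrees with the $9/4$ bound on matrix products must charge $K$ noticeably less than a complete mask.

**Lemma 3.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $\eta=m^{-4}$ and $(\ln n)/n\le m^{-2}$. Let $\ell$ be a real function on nonzero tensors such that:*

- *(V1) $\ell$ is monotone under degeneration, $\ell(T\otimes T')=\ell(T)+\ell(T')$, and $\ell(\langle r\rangle)=\frac43\ln r$;*
- *(V2) $|\ell(\langle a,b,c\rangle)-\ln (abc)|\le3\eta\ln (abc)$ for all $a,b,c$;*
- *(V3) $\ell$ is unchanged when the two inputs of a tensor are exchanged.*

*Then $\ell(T_K)<\ln\operatorname{vol}(K)-n/(2000m)$.*

Lemmas 2 and 3 are proved in Appendices B and C.

**Remark 2.** The proof of $\omega\le9/4$ trades polynomial length for extra rows or extra columns of a product. If both trades are made at once, less length is needed, but an extra row cannot be multiplied by an extra column. In a tensor power, these missing corners form the disjointness mask. They are a loss for matrix multiplication, but by Lemma 2 a correlated pair can avoid them almost for free.

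## 6 Searching for Dependent Pairs Using Masked Products

Algorithm 1 groups the sources by their hash values and represents each group by one vector. A correlated pair makes the inner product of its two groups large. The pair is then identified one index bit at a time, as is usual in sparse recovery.

**Algorithm 1: Masked Search**

*Input:* $M$ bit sources, a mask $G$ with a hash $(u,w)$ of success $p$, a perfect square $D$, and an integer $r$.

Repeat the following round $\Theta(p^{-1}\log M)$ times, with fresh randomness.

1. Draw as many samples as the hash needs. From its own bits, give each source $i$ a row $u(i)$ and a column $w(i)$.
2. Give each source two vectors $f_i,f_i'\in\{\pm1\}^{\sqrt D}$. For each of the $2\sqrt D$ coordinates, draw $r$ new samples, and let the entry of source $i$ be the product of its $r$ bits.
3. Draw independent uniform signs $\sigma_i,\sigma_i'$. For every row $u$ and column $w$, form
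$$x_u=\sum_{i:\,u(i)=u}\sigma_i\,f_i\otimes f_i',\qquad y_w=\sum_{j:\,w(j)=w}\sigma_j'\,f_j\otimes f_j'.$$
4. Compute $z_{uw}=x_u\cdot y_w$ for all $(u,w)\in G$ by one masked product.
5. For each bit position $t$ of an index, repeat the sums and the product, keeping in the $x_u$ only the indices $i$ whose $t$-th bit is 1. Call the result $z^t_{uw}$. Do the same for the indices $j$ in the $y_w$.
6. For each $(u,w)\in G$, form the index $i$ whose $t$-th bit is 1 exactly when $|z^t_{uw}|>|z_{uw}|/2$. Form $j$ in the same way. If both indices are valid, report $(i,j)$ as a candidate.

## 7 Complexity Analysis of Algorithm 1

The work consists of forming the group vectors, computing the masked products, and listing the candidates. The masked products dominate.

**Lemma 4.** *Let $0<\eta\le0.01$. Suppose that a masked product $T$ of volume $V_0$ has a $\rho$-hash with success $p_0$, and that*

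$$\tilde R(T)<p_0^{3}\,V_0^{3/4-\eta}.\tag{1}$$

*Then there are $\rho_0>0$ and a choice of parameters for which Algorithm 1 has the following guarantee on every $\rho_0$-sparse family of $M$ sources. It runs in time $O(M^{3/2-\eta/100})$ and reports $O(M^{1.39})$ candidates. With probability $1-O(M^{-2})$, these include all pairs $i\ne j$ with $\rho_{ij}\ge\rho$.*

The proof is in Appendix D. For complete masks, (1) would imply $\omega<9/4$.

## 8 Theoretical Guarantees

We first state that (1) can be achieved, and then give the two consequences. The proofs are in Appendices E and F.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every $0<\rho\le1$, some masked product with a $\rho$-hash satisfies (1) with $c_0\,2^{-112/\rho^2}\le\eta\le0.01$.*

**Theorem 2.** *For every $0<\rho\le1$ there are $\delta\ge2^{-O(1/\rho^2)}$ and $C$ with the following property. Suppose that $N$ vectors in $\{\pm1\}^S$, with $S\ge C\log N$, are uniform and independent except for one pair with inner product at least $\rho S$. Then that pair can be found with probability $1-O(1/N)$ in time $O(NS+N^{3/2-\delta})$.*

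**Theorem 3 (Main Theorem).** *Fix $k\ge2$, $0<\tau\le\log k$ and $\gamma>0$. There are $\delta=\delta(k,\tau)\ge2^{-O(k^8/\tau^4)}$, a constant $\tau_0>0$ and a randomized algorithm with the following property. On every $\tau_0$-sparse dataset, it outputs exactly the pairs with $I(X,Y)\ge\tau$, with probability $1-O(1/N)$. Its expected running time is*

$$\tilde O\big(N^\lambda+(N+Q)S\big),\qquad \lambda=\min\Big\{\frac32-\delta,\ \frac2{1+\tau/\log k}+\gamma\Big\}.$$

The term $(N+Q)S$ pays for reading the input and for evaluating the mutual information of the $Q$ dependent pairs.

**Remark 3.** Since $2/(1+x)<2-x$ for $0<x<1$, small $\gamma$ gives $\lambda<2-\tau/\log k$ whenever $\tau<\log k$. For binary data, the exponent of Ferdosi et al. [2020] falls from $1.95$ to below $1.5$ at $\tau=0.05$, from $1.5$ to $1.334$ at $\tau=0.5$, and from $1.2$ to $1.112$ at $\tau=0.8$.

**Remark 4.** Two uniform bits with correlation $1/3$ have mutual information $0.0817\ldots$. Up to this threshold, Theorem 3 beats the best previous exponent even on light bulb instances. For correlations appreciably above $1/3$, Dubiner's algorithm remains faster on those instances. The second term of $\lambda$ comes from a simple bucketing scheme in the spirit of his work, which needs no knowledge of the joint distributions.

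## 9 Conclusion

Dependent pairs can be found with exponent below $3/2$ at every fixed mutual information threshold. The reason is that hashing makes some outputs of a matrix product unnecessary, and the polynomial multiplication method can turn those outputs into a saving. We report no experiments, because the bilinear identity behind Theorem 1 is obtained by an existence argument and is far too large to run. It remains open whether $\delta$ can be made polynomial in $\rho$, or independent of $\rho$.

## Appendix A: Proof of Lemma 1

Compute all marginals $\hat P_X$. To draw a sample, choose one position $s$ uniformly. Then, independently for every data point $X$ and symbol $a$, output a sign with mean $\mathbf 1[X_s=a]-\hat P_X(a)$. Each sign is uniform. The correlation of the sources $(X,a)$ and $(Y,b)$ is

$$\Delta_{ab}=\hat P_{XY}(a,b)-\hat P_X(a)\hat P_Y(b).$$

Property 1 follows from Pinsker's inequality.

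By concavity, the increment of $-x\ln x$ over a subinterval of $[0,1]$ of length $d$ lies between $(1-d)\ln(1-d)$ and $-d\ln d$. Its absolute value is therefore at most $\sqrt d$. The mutual information is the entropy of $\hat P_X\times\hat P_Y$ minus that of $\hat P_{XY}$, so

$$I(X,Y)\ln2\le\sum_{a,b}\sqrt{|\Delta_{ab}|}\le k\Big(\sum_{a,b}|\Delta_{ab}|\Big)^{1/2}.$$

The $\Delta_{ab}$ sum to zero, so the largest is at least $\sum|\Delta_{ab}|/(2k^2)$. Since $(\ln2)^2/2>1/5$, property 2 follows. ∎

## Appendix B: Proof of Lemma 2

The rows have density $\bar q=q_1n/n'\in[1/m,2/m]$ in $[n']$, and the columns have density $\bar r=n/(8n')\in[1/7,1/6]$. Let $b=\lfloor\log(1/\bar q)\rfloor\ge28/\rho^2$. Assign $b$ input bits to each element of $[n']$.

- The element joins $u(x)$ if all its $b$ bits are $+1$ and a further coin succeeds.
- The element joins $w(y)$ if its $b$ bits have sum at most 0 and a further coin succeeds.

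Choose the coin biases so that, on uniform bits, the two events have probabilities $\bar q$ and $\bar r$. A set of the wrong size is replaced by $\bot$. Condition 1 of Definition 6 holds by symmetry.

Now let $x,y$ have correlation at least $\rho$. Given that $b$ bits of $x$ are all $+1$, the corresponding bits of $y$ are independent with mean at least $\rho$. By Hoeffding's inequality, their sum is at most 0 with probability at most $e^{-\rho^2b/2}\le e^{-14}<10^{-6}$. So an element joins both sets with probability $\xi\le10^{-6}\bar q$.

The four outcomes (row only, column only, neither, both) have probabilities $(\bar q-\xi,\ \bar r-\xi,\ 1-\bar q-\bar r+\xi,\ \xi)$. The hash succeeds when their empirical frequencies are $(\bar q,\ \bar r,\ 1-\bar q-\bar r,\ 0)$. The divergence of the latter vector from the former, in nats, is at most

$$\bar q\ln\frac{\bar q}{\bar q-\xi}+\bar r\ln\frac{\bar r}{\bar r-\xi}\le4\xi\le\frac{8\cdot10^{-6}}m .$$

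By the method of types, the success probability is at least $(n+1)^{-4}\exp(-8\cdot10^{-6}n/m)$. This exceeds the claimed value for large $n$. ∎

## Appendix C: Proof of Lemma 3

Throughout this appendix, $\ell$ satisfies (V1)–(V3), and all constants in $O(\cdot)$ are absolute.

### C.1 Separation with Side Information

A *block tensor* on a bipartite graph $E$ has a vector input $x_u$ for each row and a vector input $y_w$ for each column. For each edge $(u,w)\in E$ it has a separate output $T_{uw}(x_u,y_w)$, where $T_{uw}$ is bilinear. Any set of edges, with their endpoints, defines a *part* of it.

**Lemma 5.** *Color the columns of a block tensor $T$ so that each row is adjacent to at most $d$ colors. Let $T^c$ be the part formed by the edges whose column has color $c$. Then*

$$\langle2d\rangle\otimes T\ \unrhd\ \langle1,1,d\rangle\otimes\bigoplus_cT^c .$$

The total number of colors may be much larger than $d$.

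*Proof.* Identify the colors with distinct integers. The right side has an input $x_u^c$ for each color $c$ adjacent to $u$, and inputs $y_{w,0},\dots,y_{w,d-1}$ for each column $w$. Let $x_u(z)$ be a polynomial of degree less than $d$, linear in these inputs, with $x_u(c)=x_u^c$ for every adjacent color $c$. For a column $w$ of color $c$, put

$$y_w(z)=\sum_{j<d}y_{w,j}\big((z-c)/\varepsilon\big)^j.$$

Each polynomial $T_{uw}(x_u(z),y_w(z))$ has degree less than $2d$, so $2d$ evaluations of $T$ determine all of them. After the substitution $z=c+\varepsilon z'$, the coefficient of $(z')^j$ is $T_{uw}(x_u^c,y_{w,j})+O(\varepsilon)$. ∎

Now color both sides. Suppose that each column is adjacent to at most $d_1$ row colors and each row to at most $d_2$ column colors. Suppose also that $d_0$ pairs of colors occur on edges, and that each of the corresponding parts is isomorphic to $T'$. Apply Lemma 5 to the columns of $T$, and then to the rows of each $T^c$. This gives

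$$\langle4d_1d_2\rangle\otimes T\unrhd\langle d_1,1,d_2\rangle\otimes\langle d_0\rangle\otimes T'.$$

By (V1) and (V2),

$$\ell(T)\ge\ell(T')+\tfrac43\ln d_0-\big(\tfrac13+3\eta\big)\ln(d_1d_2)-2.\tag{2}$$

A special case is the shared-leg inequality of OpenAI [2026]. If $T$ consists of tensors $T_1,\dots,T_r$ that share one leg and are disjoint in the other two, then

$$e^{\ell(T)}\ge r^{-3\eta}\sum_ie^{\ell(T_i)}.\tag{3}$$

To derive it when the first leg is shared, restrict a large power of $T$ to the words of a fixed type $\pi$. Apply (2) with $d_1=1$ and with $d_0=d_2$ equal to the number of such words. In the limit, $\ell(T)\ge\sum_i\pi_i\ell(T_i)+(1-3\eta)H(\pi)$, where $H(\pi)\le\ln r$ is the entropy in nats. Taking $\pi_i$ proportional to $e^{\ell(T_i)}$ gives (3). The same argument applies to the other legs, because (V1) and (V2) are invariant under permutations of the legs.

### C.2 Packing Both Inputs

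A polynomial has *length* $a$ if its degree is less than $a$. Let $C(a,b)$ be the product of polynomials of lengths $a$ and $b$. Its rank is at most $a+b-1$, by interpolation. Exchanging its second and third legs gives the middle product

$$\operatorname{Mid}(a,b):\quad (x_i)_{i<a},\ (\mu_j)_{j<a+b-1}\ \longmapsto\ \Big(\sum_ix_i\mu_{i+j}\Big)_{j<b}.$$

Let $\operatorname{Mid}'(a,b)$ be $\operatorname{Mid}(a,b)$ with its inputs exchanged.

**Lemma 6.** *Let $R,R'$ be disjoint sets of rationals of sizes $cs$ and $c't$, where $s=0$ is allowed. Then $C(a+s,b+t)\otimes\langle c,1,c'\rangle$ degenerates to the following tensor. The first input consists of polynomials $x_1,\dots,x_c$ of length $a$ and scalars $(f_r)_{r\in R}$. The second consists of polynomials $y_1,\dots,y_{c'}$ of length $b$ and scalars $(g_r)_{r\in R'}$. The outputs are, for all $i,j$,*

$$x_iy_j,\qquad \big(f_r\,y_j(r)\big)_{r\in R},\qquad\big(x_i(r)\,g_r\big)_{r\in R'}.$$

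*Proof.* Partition $R$ into $c$ sets $R_i$ of size $s$, and $R'$ into $c'$ sets $R_j'$ of size $t$. Let $\Pi_i$ and $\Pi_j'$ be the monic polynomials with these sets of roots. Let $F_i$, of length $s$, interpolate $f$ on $R_i$. Let $G_j$, of length $t$, interpolate $g$ on $R_j'$. Compute all the products

$$Z_{ij}=(\Pi_ix_i+\varepsilon F_i)(\Pi_j'y_j+\varepsilon G_j).$$

The quotient of $Z_{ij}$ on division by $\Pi_i\Pi_j'$ is $x_iy_j+O(\varepsilon)$. For $r\in R_i$ we have $\Pi_j'(r)\neq0$ and $Z_{ij}(r)/(\varepsilon\Pi_j'(r))=f_ry_j(r)+O(\varepsilon)$. The points of $R_j'$ are treated symmetrically. ∎

**Lemma 7.** *Let $|R|\ge a+b_1+b_2-1$, and let $x$ have length $a$. The tensor $x,(g_r)\mapsto(x(r)g_r)_{r\in R}$ degenerates to $C(a,b_1)$ and $\operatorname{Mid}(a,b_2)$ with the shared input $x$. The degeneration does not act on $x$.*

*Proof.* The weights $\kappa_r=\prod_{r'\ne r}(r-r')^{-1}$ satisfy $\sum_r\kappa_rF(r)=0$ whenever $\deg F\le|R|-2$. Let $y$ and $\mu$ be the second inputs of the two targets. By solving a Vandermonde system, choose $\nu_r$, linear in $\mu$, with $\sum_r\kappa_r\nu_rr^j=\mu_j$ for all $j<a+b_2-1$. Put $g_r=y(r)+\varepsilon\nu_r$.

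Interpolating the outputs gives $xy+O(\varepsilon)$. For $j<b_2$, the polynomial $z^jx(z)y(z)$ has degree at most $|R|-2$. Hence

$$\varepsilon^{-1}\sum_r\kappa_rr^jx(r)g_r=\sum_ix_i\mu_{i+j}.\qquad ∎$$

Taking $s=0$ in Lemma 6 and applying Lemma 7 gives a form of the packing of Pass [2026, Theorem 3.1]. If $ct\ge a+b_1+b_2$, then

$$C(a,b+t)\otimes\langle1,1,c\rangle\ \unrhd\ \big\{c\text{ copies of }C(a,b),\ \ C(a,b_1),\ \ \operatorname{Mid}(a,b_2)\big\},\tag{4}$$

where the $c+2$ tensors on the right share their first input.

Let $P(a,b)$ be the minimum of $e^{\ell}$ over the six permutations of the legs of $C(a,b)$. Then $P(a,b)=P(b,a)$. Take $b_1=b_2=b$ in (4), permute the legs, and use (3) and (V2). This gives

$$P(a,b+t)\ge(c+2)^{-6\eta}\Big(1+\frac2c\Big)P(a,b)\qquad\text{whenever }ct\ge a+2b.\tag{5}$$

### C.3 Extracting the Mask

From now on, suppose for a contradiction that

$$\ell(T_K)\ge\ln\operatorname{vol}(K)-\frac n{2000m}.\tag{6}$$

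**Lemma 8.** *If $a$ is a positive multiple of $2m$, then*

$$\begin{aligned}\ell\Big(C\big(a+\tfrac{5a}{2m},\tfrac{3a}2\big)\Big)\ \ge\ &(1-q_2)\ln P(a,a)+q_2\ln P(a,a/2)+\ln\tfrac43\\&+q_1\ln\frac{e\,(7/8)^{2/3}}{mq_1}+q_2\ln\frac{e\,(3/4)^{2/3}}{mq_2}-\frac1{2000m}-O(m^{-2}).\end{aligned}$$

*Proof.* Apply Lemma 6 with $b=a$, $c=m$, $s=5a/(2m)$, $c'=6$ and $t=a/2$. Then $|R|=5a/2$ and $|R'|=3a$. Apply Lemma 7 to $R'$ with $(b_1,b_2)=(a,a)$. Apply it also to $R$, with the inputs exchanged and $(b_1,b_2)=(a,a/2)$. Since Lemma 7 does not act on the shared polynomial, these steps apply to all $x_i$ and all $y_j$ simultaneously. We obtain

$$C\big(a+\tfrac{5a}{2m},\tfrac{3a}2\big)\otimes\langle m,1,6\rangle\unrhd\Lambda,\tag{7}$$

where $\Lambda$ is the following block tensor.

| | each of 6 ordinary columns | column $\alpha$ | column $\beta$ |
|---|---|---|---|
| each of $m$ ordinary rows | $C(a,a)$ | $C(a,a)$ | $\operatorname{Mid}(a,a)$ |
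| row $\alpha'$ | $C(a,a)$ | no edge | no edge |
| row $\beta'$ | $\operatorname{Mid}'(a,a/2)$ | no edge | no edge |

The rows and columns of $\Lambda^{\otimes n}$ are words of length $n$. Keep the row words with exactly $q_1n$ letters $\alpha'$ and $q_2n$ letters $\beta'$. Keep the column words with exactly $n/8$ letters $\alpha$ and $n/8$ letters $\beta$. Two words are adjacent when their Greek letters occupy disjoint positions.

Color a row word by the positions of $\beta'$, and a column word by the positions of $\beta$. With $q=q_1+q_2$, the parameters of (2) are

$$d_0=\binom n{n/8}\binom{7n/8}{q_2n},\qquad d_1=\binom{3n/4}{q_2n},\qquad d_2=\binom{(1-q)n}{n/8}.$$

Fix a pair of colors that occurs on an edge. All edges of this part carry the same bilinear map. It is $\operatorname{Mid}$ at the positions of $\beta$, $\operatorname{Mid}'$ at the positions of $\beta'$, and $C(a,a)$ at the other $n'$ positions. The letters $\alpha'$ and $\alpha$ must occupy disjoint subsets of those $n'$ positions, and the ordinary letters are unconstrained. So the part is isomorphic to

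$$T'=T_K\otimes\langle m^{(1-q)n},1,6^{3n/4}\rangle\otimes C(a,a)^{\otimes n'}\otimes\operatorname{Mid}(a,a)^{\otimes n/8}\otimes\operatorname{Mid}'(a,a/2)^{\otimes q_2n}.$$

Let $h(x,y)=x\ln x-y\ln y-(x-y)\ln(x-y)$, so that $\ln\binom{xn}{yn}=n\,h(x,y)+O(\ln n)$. Combine (2), (6), (7) and (V2), and divide by $n$. The errors $O(\eta\ln m)$ and $O((\ln n)/n)$ are both $O(m^{-2})$. The left side of the lemma is therefore at least

$$(1-q_2)\ln P(a,a)+q_2\ln P(a,a/2)+\Gamma-\frac1{2000m}-O(m^{-2}),$$

where

$$\begin{aligned}\Gamma={}&\tfrac43\big[h(1,\tfrac18)+h(\tfrac78,q_2)\big]-\tfrac13\big[h(1-q,\tfrac18)+h(\tfrac34,q_2)\big]\\&+h(\tfrac78-q_2,q_1)+h(\tfrac78-q_2,\tfrac18)-q\ln m-\tfrac14\ln6 .\end{aligned}$$

Expand $\Gamma$ up to $O(m^{-2})$, using $\partial_xh=\ln\frac x{x-y}$ and $h(x,y)=y\ln(ex/y)+O(y^2)$.

- The constant term is $h(1,\frac18)+h(\frac78,\frac18)-\frac14\ln6=\ln\frac43$.
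- The factor multiplying $q_1$ is $\ln\frac e{mq_1}+\ln\frac78+\frac13\ln\frac87=\ln\frac e{mq_1}+\frac23\ln\frac78$.
- The factor multiplying $q_2$ is $\ln\frac e{mq_2}+\frac43\ln\frac78+\frac13\ln\frac87-\frac13\ln\frac34-\ln\frac76=\ln\frac e{mq_2}+\frac23\ln\frac34$.

These are the terms in the statement. ∎

### C.4 The Contradiction

Write $x\gtrsim y$ for $x\ge(1-O(m^{-4}\ln m))\,y$.

**Choosing a scale.** By (V1) and the rank bound, $P(x,x)\le(2x)^{4/3}$. So the positive sequence $P(x,x)/x^{4/3+\eta}$ tends to zero, and it has arbitrarily late record minima. Choose one at $A\ge m^{10}$ and put $P_0=P(A,A)$. Then

$$P(x,x)\gtrsim(x/A)^{4/3}P_0\qquad\text{for }A/4\le x\le A.\tag{8}$$

Let $a$ be the largest multiple of $2m$ with $a+5a/(2m)\le A$, and put $B=3a/2$. Then $a/A=1-5/(2m)+O(m^{-2})$.

**A surplus at $C(A,B)$.** By (5) with $c=3$, followed by (8),

$$P(a,a/2)\gtrsim\tfrac53P(a/2,a/2)\gtrsim\tfrac56\,2^{-1/3}(a/A)^{4/3}P_0 .$$

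Insert this bound and (8) into Lemma 8. Since $\ell$ is monotone,

$$\ell(C(A,B))\ge\ln\frac{4P_0}3-\frac{10}{3m}+q_1\ln\frac{eW_1}{mq_1}+q_2\ln\frac{eW_2}{mq_2}-\frac1{2000m}-O(m^{-2}),$$

where $W_1=(49/64)^{1/3}$ and $W_2=\frac56(9/32)^{1/3}$. Direct calculation gives

$$0.9148^3<0.7656<\tfrac{49}{64},\qquad 0.655^3<0.2811<\tfrac9{32},\qquad\tfrac56\cdot0.655>0.5458 .$$

Thus $W_i\ge mq_i$ for $i=1,2$, and the two terms containing $W_1,W_2$ sum to at least $q_1+q_2=1.4606/m$. Since $\frac43\big(\frac{10}3-1.4606+0.0005\big)<2.4977$, we get

$$e^{\ell(C(A,B))}\ge\Big(\frac43-\frac{2.4977}m-O(m^{-2})\Big)P_0 .$$

On the other hand, $\frac{A+2B}{3A}=\frac13+\frac aA=\frac43-\frac{2.5}m+O(m^{-2})$. So for large $m$,

$$e^{\ell(C(A,B))}\ge\Big(\frac{A+2B}{3A}+\frac1{500m}\Big)P_0.\tag{9}$$

**Returning to $C(A,A)$.** Put $c=m^2$, $t=\lceil(2A+B)/c\rceil$ and $\sigma=t/A=\Theta(m^{-2})$. Apply (5) with both lengths equal to $A-t$, and with $\lfloor3A/t\rfloor$ in place of $c$. Together with (8), this gives

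$$P(A,A-t)\gtrsim\big(1+\tfrac23\sigma\big)(1-\sigma)^{4/3}P_0\gtrsim\big(1-\tfrac23\sigma\big)P_0.\tag{10}$$

The leg permutations of $C(A,A)$ are $C(A,A)$, $\operatorname{Mid}(A,A)$ and $\operatorname{Mid}'(A,A)$. By (V3), the minimum $P_0$ is attained at one of the first two.

- If it is attained at $C(A,A)$, use (4) with $(a,b,b_1,b_2)=(A,A-t,B,A)$.
- If it is attained at $\operatorname{Mid}(A,A)$, use (4) with $(a,b,b_1,b_2)=(A,A-t,A,B)$, and exchange the second and third legs.

In both cases the right side consists of $c$ leg permutations of $C(A,A-t)$, one leg permutation of $C(A,A)$, and the tensor $C(A,B)$ itself. By (V2), (3), (9) and (10),

$$cP_0\gtrsim\Big[c\big(1-\tfrac23\sigma\big)+1+\frac{A+2B}{3A}+\frac1{500m}\Big]P_0 .$$

The choice of $t$ gives $\frac23c\sigma=1+\frac{A+2B}{3A}+O(c/A)$. Dividing by $cP_0$ leaves

$$1\ge1+\frac1{500m^3}-O(m^{-4}\ln m).$$

This is false once $m$ exceeds an absolute constant. Hence (6) is false, which proves Lemma 3. ∎

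## Appendix D: Proof of Lemma 4

Put $\zeta=\eta/100$. Constants in this appendix may depend on $\rho$, $\eta$, $T$ and its hash. We assume that $M$ is large.

**Parameters.** Since $\tilde R(T)\ge1$, inequality (1) gives $p_0^{-3}\le V_0$ and $V_0>1$. Use the masked product

$$\big(T\otimes\langle V_0^{33},V_0^{33},V_0^{33}\rangle\big)^{\otimes L}.$$

It has volume $V=V_0^{100L}$, and its hash has success $p=p_0^L\ge V^{-1/300}$. Its number of rows $g_1$, number of columns $g_2$ and inner dimension $D$ all lie in $[V^{0.33},V^{0.34}]$. The square factor gives each row label and each column label an independent uniform component, with $V^{0.33}$ possible values. We call this component the *padding*.

By (1) and Fact 2, there is a fixed even $L_0$ for which the rank at $L=L_0$ is strictly less than $p^3V^{3/4-\zeta}$. The three leg dimensions are also less than this quantity. For multiples $L$ of $L_0$, recursive use of this one identity computes the masked product in $O(p^3V^{3/4-\zeta})$ operations. After clearing denominators, all numbers are integers of $O(\log M)$ bits.

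Take the least such $L$ with $p^2V\ge M^{2+\zeta}$. Then

$$p^2V=\Theta(M^{2+\zeta}),\qquad M^{0.66}\le g_1,g_2,D\le M^{0.69},\qquad p^{-1}\le M^{0.007}.$$

The hash uses at most $C\ln M$ samples, for a constant $C$. Set

$$\rho_0=\min\{\rho^{10/\zeta},\ \zeta/(10C),\ 1/2\},\qquad r=\lceil\ln M/\ln(1/\rho_0)\rceil.$$

Then $\rho_0^r\le1/M$ and $\rho^r\ge\rho M^{-\zeta/10}$. Call an ordered pair of sources *strong* if its correlation exceeds $\rho_0$ in absolute value, and *weak* otherwise. Pairs $(i,i)$ are strong.

**Isolation.** Fix $i\ne j$ with $\rho_{ij}\ge\rho$, and consider one round. With probability at least $p$, the cell $(u(i),w(j))$ belongs to the mask. This event does not depend on the paddings.

Each padding takes at least $M^{0.66}$ values, and there are $O(M^{5/4})$ strong pairs. Conditionally on the event above, the following statements therefore hold except with probability $O(M^{1/4-0.66}+M^{5/4-1.32})=o(1)$:

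- no strong pair other than $(i,j)$ lands in this cell;
- no strong partner $i'\ne i$ of $i$ shares its row, and no strong partner $j'\ne j$ of $j$ shares its column.

For a weak pair $(i,i')$, the joint distribution of the hashed bits has density at most $(1+\rho_0)^{C\ln M}\le M^{\zeta/10}$ with respect to independent uniform strings. Hence $\Pr[u(i')=u(i)\ne\bot]\le M^{\zeta/10}/g_1$. By Markov's inequality, the row of $i$ contains more than $10M^{1+\zeta/10}/(pg_1)$ weak partners with probability at most $p/10$. The same holds for the column of $j$, with $g_2$ in place of $g_1$.

So with probability at least $p/2$, the cell is in the mask, all other pairs in it are weak, and their number is

$$O\Big(\frac{M^{2+\zeta/5}}{p^2g_1g_2}\Big)=O\big(DM^{-4\zeta/5}\big).$$

Fix labels with these properties. The vectors $f,f'$ and the signs are independent of the labels.

**Decoding.** Put $\kappa_{i'j'}=(f_{i'}\cdot f_{j'})(f'_{i'}\cdot f'_{j'})$. The value of the cell is $\sum\sigma_{i'}\sigma'_{j'}\kappa_{i'j'}$, summed over the pairs in it. The two factors of $\kappa_{i'j'}$ are independent. Each has mean $\sqrt D\,\rho_{i'j'}^r$ and variance at most $\sqrt D$.

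For a weak pair, this gives $\mathbb E\,\kappa_{i'j'}^2\le(\sqrt D+D/M^2)^2\le4D$. For the target pair, Chebyshev's inequality gives

$$\kappa_{ij}\ge D\rho^{2r}/4=\Omega\big(DM^{-\zeta/5}\big)$$

with probability $1-o(1)$.

The products $\sigma_{i'}\sigma'_{j'}$ are orthonormal. So in each of the $O(\log M)$ values computed for this cell, the contribution of the weak pairs has second moment $O(D^2M^{-4\zeta/5})$. By Chebyshev's inequality and a union bound, all these contributions are smaller than $D\rho^{2r}/16$ in absolute value, except with probability $O(M^{-2\zeta/5}\log M)$.

When both events occur, a value that includes the pair $(i,j)$ has absolute value between $\frac34\kappa_{ij}$ and $\frac54\kappa_{ij}$. A value that omits it has absolute value below $\frac14\kappa_{ij}$. Step 6 then recovers every bit of $i$ and $j$.

Thus one round reports $(i,j)$ with probability at least $p/3$. With $\Theta(p^{-1}\log M)$ rounds, all target pairs are reported with probability $1-O(M^{-2})$.

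**Time.** The masked products cost

$$O\big(p^2V^{3/4-\zeta}\log^2M\big)\le O\big((p^2V)^{3/4-\zeta}\log^2M\big)=O\big(M^{3/2-\zeta}\big),$$

because $(2+\zeta)(3/4-\zeta)<3/2-5\zeta/4$.

To form the group vectors, split each group into batches of at most $\sqrt D$ sources. The sum over one batch is a product of two $\sqrt D\times\sqrt D$ matrices. There are $O(g_1+g_2+M/\sqrt D)=O(M^{0.69})$ batches, and by Fact 2 each costs $O(M^{0.345\cdot2.26})$. Over all bit positions and rounds, this is $O(M^{1.48})$.

Sampling costs $\tilde O(p^{-1}M\sqrt D)$. The number of candidates, and the time to list them, is $\tilde O(p^{-1}g_1g_2)$. Both bounds are $O(M^{1.39})$. ∎

## Appendix E: Proof of Theorem 1

Let $m=\max\{m_0,\lceil2^{28/\rho^2+2}\rceil\}$ and $\eta=m^{-4}$. This $\eta$ is in the stated range. Fix $n$ large enough for Lemmas 2 and 3. Consider the four masked products

$$T_0=T_K\otimes T_{K^{\mathsf T}},\qquad T_1=\langle2,1,1\rangle,\qquad T_2=\langle1,2,1\rangle,\qquad T_3=\langle1,1,2\rangle .$$

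Their volumes are $v_0=\operatorname{vol}(K)^2$ and $v_1=v_2=v_3=2$. They have $\rho$-hashes with successes $s_0=\exp(-2n/(3\cdot10^4m))$ and $s_1=s_2=s_3=1$. For each spectral point $\phi$, define $F(\phi)\in\mathbb R^4$ by

$$F_i(\phi)=\ln\phi(T_i)-3\ln s_i-\big(\tfrac34-\eta\big)\ln v_i .$$

By Fact 1, the convex hull $\mathcal F$ of these vectors is compact. We claim that it does not meet the nonnegative orthant.

Suppose that it does. Then some finitely supported distribution on spectral points has $\mathbb E F_i\ge0$ for all $i$. Exchanging the two inputs permutes the spectral points, preserves $F_0$ and $F_2$, and swaps $F_1$ with $F_3$. By averaging, we may take the distribution to be invariant under this exchange.

Put $\ell(T)=\frac43\mathbb E\ln\phi(T)$. This function satisfies (V1) and (V3). By Fact 1, $\ell(\langle a,b,c\rangle)=\theta_1\ln a+\theta_2\ln b+\theta_3\ln c$ for some $\theta_i$. The inequalities $\mathbb EF_i\ge0$ give $\theta_i\ge1-\frac43\eta$, and Fact 2 gives $\theta_1+\theta_2+\theta_3\le3$. Hence $\theta_i\le1+\frac83\eta$, and (V2) holds.

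Finally, $\mathbb EF_0\ge0$ and $\ln\operatorname{vol}(K)\le2n$ give

$$\ell(T_K)\ge\ln\operatorname{vol}(K)-\frac83\eta n-\frac{4n}{3\cdot10^4m}\ge\ln\operatorname{vol}(K)-\frac n{2000m}.$$

This contradicts Lemma 3 and proves the claim.

Strict separation now gives a vector $e\in\mathbb R^4_{\ge0}$ with $e\cdot F<0$ on $\mathcal F$. By compactness we may perturb $e$ to be rational, and then scale it to be integral. The tensor $T=\bigotimes_iT_i^{\otimes e_i}$ is a masked product of volume $V_0=\prod v_i^{e_i}$, and it has a $\rho$-hash with success $p_0=\prod s_i^{e_i}$. Every spectral point satisfies $\phi(T)<p_0^3V_0^{3/4-\eta}$. Taking the maximum and using Fact 1 gives (1). ∎

## Appendix F: Proofs of Theorems 2 and 3

### F.1 Proof of Theorem 2

Take $\rho_0$ from Theorem 1 and Lemma 4, and decrease it if necessary so that $\rho_0\le\rho/2$. To draw a sample, choose a uniform coordinate, and multiply the $N$ entries at that coordinate by one common uniform sign. This defines $N$ bit sources whose correlations are the inner products of the vectors divided by $S$.

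If $C$ is large enough, Hoeffding's inequality shows that, with probability $1-O(1/N)$, every pair except the planted one has correlation at most $\rho_0$ in absolute value. Apply Lemma 4, and test each of the $O(N^{1.39})$ candidates on $O(\log N)$ new samples. This identifies the planted pair, with $\delta=\eta/100$. ∎

### F.2 Proof of Theorem 3

We take $\tau_0\le\tau/2$. It suffices to produce, in expected time $\tilde O(N^\lambda+NS+Q)$, a list of candidates that contains all target pairs with probability $1-O(1/N)$.

Indeed, remove duplicates from such a list, and estimate the mutual information of each candidate from $O(\log N)$ random positions. Mutual information is uniformly continuous on the probability simplex. So each estimate is within $\tau/5$ of the true value with probability at least $1-N^{-4}$. Evaluate exactly the candidates whose estimate exceeds $3\tau/4$. In expectation there are at most $Q+1$ of them.

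We give one way to produce the list for each term of $\lambda$, and use the faster one.

**The exponent $3/2-\delta$.** Put $\rho=\tau^2/(5k^4)$, and take $\eta$ and $\rho_0$ from Theorem 1 and Lemma 4. Choose $\tau_0\le\rho_0^2$. The $kN$ sources of Lemma 1 are then $\rho_0$-sparse, and every target pair has two sources with correlation at least $\rho$. Lemma 4 produces the list, with $\delta=\eta/100\ge2^{-O(k^8/\tau^4)}$.

**The exponent $2/(1+\tau/\log k)+\gamma$.** Choose $0<\tau'<\tau$ so that

$$\lambda'=\frac{2\log k}{\log k+\tau'}\le\frac{2\log k}{\log k+\tau}+\frac\gamma2,$$

and put $b=\lceil\log N/(\log k+\tau')\rceil$. Sample $2b$ positions with replacement. They give each data point $X$ two strings $X',X''\in\mathcal A^b$. Generate

- the left keys $(X',z)$, for all $z\in\mathcal A^b$ with $I(X'',z)\ge\tau'$;
- the right keys $(z,X'')$, for all $z\in\mathcal A^b$ with $I(z,X')\ge\tau'$.

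Sort the keys, and report $(X,Y)$ whenever a left key of $X$ equals a right key of $Y$. The only possible common key is $(X',Y'')$. It is common exactly when $I(X',Y')\ge\tau'$ and $I(X'',Y'')\ge\tau'$. For a target pair this has probability $1-o(1)$, uniformly over the pairs. So $O(\log N)$ repetitions report all target pairs with the required probability.

Fix one string and a joint type with mutual information at least $\tau'$. The conditional entropy of $z$ under this type is at most $\log k-\tau'$. Hence at most $2^{b(\log k-\tau')}$ strings $z$ realize the type, and they can be enumerated directly. There are at most $(b+1)^{k^2}$ types. So generating and sorting the keys takes time $\tilde O(N2^{b(\log k-\tau')})=\tilde O(N^{\lambda'})$.

It remains to count the reported pairs. For small enough $\tau_0$, any two joint distributions with $I(P')\ge\tau'$ and $I(P)\le\tau_0$ satisfy

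$$D_{KL}(P'\|P)\ge\tau'-\gamma/4,$$

where the divergence is in bits. Otherwise, compactness and lower semicontinuity would give a product distribution $P$ and a distribution $P'$ with $D_{KL}(P'\|P)<\tau'\le I(P')$, which is impossible.

By the method of types, a pair with $I(X,Y)\le\tau_0$ is therefore reported with probability at most $(b+1)^{2k^2}2^{-2b(\tau'-\gamma/4)}$. The expected number of such reports is $\tilde O(N^{\lambda'+\gamma/2})$. The remaining pairs contribute at most $2Q+N$ reports per repetition. This proves the second bound and completes the proof. ∎
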